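\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{standingassumption}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short proof for the logarithmic Davis and Norman problem]
{A Short Proof of Asymptotics and Duality for the Logarithmic Davis and Norman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimal consumption with logarithmic utility over an infinite horizon, in the Black--Scholes model with small proportional transaction costs and Merton proportion in $(0,1)$. Gerhold, Muhle-Karbe, and Schachermayer [\emph{Stochastics}, 84, 2012] constructed a shadow price for this problem, showed that it solves the dual problem, and expanded the no-trade region and the value inside it to all orders in the cube root of the spread. We give a short, self-contained proof of these results. The portfolio is defined first and the shadow price is read off from it, so that the martingale conditions follow from the product rule. We use the first-order equation of Choi, S\^{\i}rbu, and \v{Z}itkovi\'c [\emph{SIAM J.\ Control Optim.}, 51, 2013], but start it at the Merton proportion. After a rescaling, the two free boundaries are then the simple zeros of a perturbed parabola.
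\end{abstract}

\maketitle

\section{Introduction}

An investor with logarithmic utility who trades a bond and a Black--Scholes stock without friction should hold a fixed fraction $\theta$ of her wealth in the stock. This is Merton's rule \cite{merton}. Magill and Constantinides \cite{MC} argued that proportional transaction costs replace the point $\theta$ by an interval $[\underline\theta,\overline\theta]$, the \emph{no-trade region}. Davis and Norman \cite{DN} proved this, and Shreve and Soner \cite{SS} weakened their hypotheses. Jane\v{c}ek and Shreve \cite{JS} found the leading corrections to Merton's solution for a small relative spread $\lambda$.

The dual approach goes back to Jouini and Kallal \cite{JK} and Cvitani\'c and Karatzas \cite{CK}. It looks for a \emph{shadow price}, a frictionless price inside the spread that offers the investor no extra utility. Kallsen and Muhle-Karbe \cite{KMK} constructed one for the logarithmic problem. For $0<\theta<1$ and small $\lambda$, Gerhold, Muhle-Karbe, and Schachermayer \cite{GMS} then proved the following.
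\begin{enumerate}
\item[(i)] A shadow price and an optimal policy can be built from a one-dimensional reflected diffusion, and $\underline\theta,\overline\theta$ are convergent power series in $\lambda^{1/3}$ with computable coefficients \cite[Theorem 4.6, Corollary 4.7]{GMS}.
\item[(ii)] The value function is characterized by a Neumann problem, and has an expansion of the same kind in the no-trade region \cite[Theorem 5.1, Corollary 5.2]{GMS}.
\item[(iii)] The shadow price solves the dual problem, and there is no duality gap \cite[Theorem 6.1]{GMS}.
\end{enumerate}
Their proof solves two boundary value problems of second order, one for the shadow price and one for the value.

Choi, S\^{\i}rbu, and \v{Z}itkovi\'c \cite{CSZ} reduced the problem, for logarithmic and power utility, to one first-order equation with an integral constraint, whose solution also gives the value. Building on their theorem, Choi \cite{choi} proved analyticity in $\lambda^{1/3}$ for power utility and noted that his method covers the logarithm. Hobson, Tse, and Zhu \cite{HTZ} reached a simpler form of the equation for power utility by primal methods. Herdegen, Hobson, and Tse \cite{HHT} identified its independent variable as the fraction of wealth in stock at the shadow price, and treated recursive preferences.

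In this article we give a new proof of (i)--(iii). We borrow the state variable and the first-order equation from the papers just cited, but use none of their theorems. Two changes shorten the argument.

First, we reverse the verification. In \cite{KMK,GMS,CSZ} one constructs a price, solves the frictionless problem for it, and then computes that the optimizer has finite variation and trades only at the bid and the ask. We start from a portfolio of finite variation and define the price in terms of it. The conditions for frictionless optimality then follow from the product rule, whatever the volatility of the state variable. The differential equation enters the verification only once, to place the price in the spread. A single inequality gives primal optimality, the shadow price property, and duality.

Second, we start the equation at $\theta$. In \cite{GMS,choi} it is started at the unknown buying boundary. The selling boundary then merges with a trivial root, which has to be divided out, and a series computation is needed to see that the spread vanishes to third order. Starting at $\theta$ and rescaling, we obtain a regular perturbation of the parabola $1-z^2$. Existence, analyticity, and the required sign condition hold because its zeros are simple, and the cube root comes from the scaling. The rescaling is the familiar one of small-cost asymptotics \cite{WW,ST}.

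Apart from standard stochastic calculus, we need only the existence theorem for analytic ODEs, the analytic implicit function theorem, and Skorokhod's theorem on reflected diffusions. We treat only logarithmic utility with $0<\theta<1$, as \cite{GMS} does, and make no claim about the wider settings of \cite{CSZ,choi,HTZ,HHT}.

Section 2 fixes the model and Section 3 motivates the construction. Statements (i), (ii), and (iii) are proved in Sections 4, 5, and 6, respectively.

\section{The consumption problem with transaction costs}

The setting is that of \cite{GMS}. We work with the augmented filtration of a Brownian motion $W$. The bond has price $1$. The stock is bought at $S$ and sold at $(1-\lambda)S$, where $\lambda\in(0,1)$ and
\[
dS_t/S_t=\mu\,dt+\sigma\,dW_t,\qquad S_0,\sigma>0 .
\]
The investor has impatience rate $\delta>0$. She starts with $\eta_B\ge0$ bonds and $\eta_S\ge0$ shares, not both zero.

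\begin{standingassumption}
The Merton proportion $\theta:=\mu/\sigma^2$ lies in $(0,1)$.
\end{standingassumption}

We abbreviate
\[
\beta:=2\delta/\sigma^2,\qquad p:=\theta(1-\theta),\qquad \ell:=-\log(1-\lambda).
\]
A \emph{consumption rate} is a nonnegative adapted process $\chi$ with locally integrable paths. Its utility is
\[
J(\chi):=E\int_0^\infty e^{-\delta t}\log\chi_t\,dt,
\]
read as $-\infty$ if the negative part is not integrable.

\begin{definition}[Primal problem]
Let $\chi$ be a consumption rate and $(\psi^0,\psi)$ a predictable process of finite variation with $(\psi^0_{0-},\psi_{0-})=(\eta_B,\eta_S)$. Write $\psi^\uparrow$ and $\psi^\downarrow$ for the increasing and decreasing parts of $\psi$. The policy $((\psi^0,\psi),\chi)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
d\psi^0=(1-\lambda)S\,d\psi^\downarrow-S\,d\psi^\uparrow-\chi\,dt,
\qquad \psi^0+\psi^+(1-\lambda)S-\psi^-S\ge0 .
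\end{equation}
The value $u$ is the supremum of $J(\chi)$ over admissible policies.
\end{definition}

\begin{definition}[Dual problem]\label{def:dual}
A \emph{consistent price system} $(\bar S,\bar Z)$ consists of a continuous semimartingale $\bar S$ with $(1-\lambda)S\le\bar S\le S$ and a positive martingale $\bar Z$ with $\bar Z_0=1$, such that $\bar Z\bar S$ is a martingale. We associate with it
\begin{equation}\label{eq:kappabar}
\bar x:=\eta_B+\eta_S\bar S_0,\qquad \bar\kappa_t:=\delta\bar x e^{-\delta t}/\bar Z_t .
\end{equation}
The dual value $v$ is the infimum of $J(\bar\kappa)$ over consistent price systems.
\end{definition}

Since $-\log\bar Z\ge1-\bar Z$, the negative part in $J(\bar\kappa)$ is always integrable. Definition \ref{def:dual} is the dual problem of \cite{GMS}: with the conjugate function $\tilde U(t,y)=-e^{-\delta t}(\log(e^{\delta t}y)+1)$, we have
\[
J(\bar\kappa)=E\int_0^\infty\tilde U\Big(t,\frac{\bar Z_t}{\delta\bar x}\Big)dt+\frac1\delta .
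\]

\section{Heuristic derivation of the free boundary problem}

\begin{definition}
Let $\bar S$ be a continuous semimartingale with $(1-\lambda)S\le\bar S\le S$. A consumption rate $\chi$ is \emph{financeable for $\bar S$} if, for some predictable $\bar S$-integrable $\psi$,
\begin{equation}\label{eq:X}
X:=\eta_B+\eta_S\bar S_0+\int_0^\cdot\psi\,d\bar S-\int_0^\cdot\chi\,dt\ge0 .
\end{equation}
Let $u(\bar S)$ be the supremum of $J$ over these rates. We call $\bar S$ a \emph{shadow price} if $u(\bar S)=u$.
\end{definition}

The following reasoning is only motivation. Suppose that $\tilde S$ is a shadow price with optimal holdings $(\varphi^0,\varphi)$. Let $\tilde V=\varphi^0+\varphi\tilde S$ be the wealth and $q=\varphi\tilde S/\tilde V$ the fraction of it held in stock. A logarithmic investor consumes $\delta\tilde V$, and the product of $\tilde S$ with her marginal utility $e^{-\delta t}/(\delta\tilde V)$ is a martingale. Hence $e^{-\delta t}q$ has no drift as long as $\varphi$ is constant. We therefore try
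\[
dq=\delta q\,dt+\sigma h(q)\,dW
\]
inside an interval $[a,b]$, with an unknown function $h>0$. In the absence of trading,
\[
d\log(\varphi S/\varphi^0)=\Big(\mu-\frac{\sigma^2}2+\frac{\delta}{1-q}\Big)dt+\sigma\,dW .
\]
If $\log(\varphi S/\varphi^0)$ is a function $\xi(q)$, then matching the $dW$-terms gives $\xi'=1/h$, and matching the drifts gives
\begin{equation}\label{eq:ode}
h'(q)=1-2\theta+\beta\Big(\frac{q}{h(q)}-\frac1{1-q}\Big).
\end{equation}
Moreover, $\log(\tilde S/S)=\log\frac q{1-q}-\xi(q)$ has derivative $-\rho$, where
\[
\rho(q):=\frac1{h(q)}-\frac1{q(1-q)} .
\]
The ratio $\tilde S/S$ should fall from $1$ to $1-\lambda$ across $[a,b]$, and should not pick up local time at the endpoints. We thus require
\begin{equation}\label{eq:bc}
\rho\ge0\ \text{ on }[a,b],\qquad \rho(a)=\rho(b)=0,\qquad \int_a^b\rho(q)\,dq=\ell .
\end{equation}
Up to a change of the unknown function, \eqref{eq:ode}--\eqref{eq:bc} is the logarithmic case of the free boundary problem in \cite[Theorem 2.8]{CSZ}.

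\section{Construction of the portfolio and the shadow price}

We first solve the free boundary problem. A convenient small parameter is
\[
\Delta:=\big(\tfrac34p^2\ell\big)^{1/3}
=\big(\tfrac34p^2\big)^{1/3}\lambda^{1/3}\big(1+\tfrac\lambda2+\tfrac{\lambda^2}3+\cdots\big)^{1/3},
\]
which is an analytic function of $\lambda^{1/3}$ near $0$.

\begin{lemma}\label{le:fb}
For sufficiently small $\lambda>0$ there are $0<a<\theta<b<1$ and a positive analytic function $h$ on $[a,b]$ satisfying \eqref{eq:ode} and \eqref{eq:bc}. The numbers $a,b$ are convergent power series in $\lambda^{1/3}$, and $h(q)$ is one in $(q-\theta,\lambda^{1/3})$. All coefficients can be computed recursively.
\end{lemma}

\begin{proof}
In terms of $k(q):=q(1-q)-h(q)$, we have $\rho=k/(q(1-q)h)$, and \eqref{eq:ode} reads
\begin{equation}\label{eq:k}
k'=-2(q-\theta)-\frac{\beta k}{(1-q)(q(1-q)-k)} .
\end{equation}
The right side is analytic near $(q,k)=(\theta,0)$. Local solutions of an analytic ODE are jointly analytic in the variable and the initial value \cite[Theorem 1.1]{IY}. So the solution $k(q,\eps)$ with
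\[
k(\theta,\eps)=\eps^2
\]
is analytic near $(\theta,0)$, and it is even in $\eps$. By \eqref{eq:k}, its Taylor series is $\eps^2-(q-\theta)^2$ plus terms of degree at least three. Therefore
\[
K(z,\eps):=\eps^{-2}k(\theta+\eps z,\eps)
\]
is analytic for $|z|\le2$ and small $|\eps|$, with
\[
K(z,0)=1-z^2,\qquad K(-z,-\eps)=K(z,\eps).
\]
The zeros of $1-z^2$ are simple. By the implicit function theorem, for small $|\eps|$ the function $K(\cdot,\eps)$ has exactly two zeros in $[-2,2]$ and is positive between them. By symmetry they are $\tau(\eps)$ and $-\tau(-\eps)$, where $\tau$ is analytic and $\tau(0)=1$. Put
\[
a=\theta-\eps\tau(-\eps),\qquad b=\theta+\eps\tau(\eps).
\]
For small $\eps>0$ we then have $h>0$ on $[a,b]$, and the first two conditions in \eqref{eq:bc} hold. For the third, substitute $q=\theta+\eps z$:
\begin{equation}\label{eq:area}
\int_a^b\rho\,dq=\eps^3\int_{-\tau(-\eps)}^{\tau(\eps)}\frac{K\,dz}{q(1-q)(q(1-q)-\eps^2K)}
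=:\frac{4\eps^3}{3p^2}F(\eps).
\end{equation}
Here $F$ is analytic and even, and $F(0)=1$ because $\int_{-1}^1(1-z^2)\,dz=4/3$. The third condition becomes $\eps F(\eps)^{1/3}=\Delta$, which has an analytic solution $\eps=\Delta+O(\Delta^3)$.

The Taylor coefficients of $k$ are determined recursively by \eqref{eq:k}. Each later step is an integration, a composition, or an implicit equation with nonzero derivative, and can be carried out term by term.
\end{proof}

From now on $\lambda$, $a$, $b$, $h$ are as in Lemma \ref{le:fb}. On $[a,b]$ define
\[
\gamma(q):=\exp\Big(-\int_a^q\rho\Big),\qquad \xi(q):=\log\frac{q}{(1-q)\gamma(q)} .
\]
By \eqref{eq:bc}, $\gamma$ decreases from $1$ to $1-\lambda$. Also $\xi'=1/h>0$. Let $\xi(q_0)$ be the projection of $\log(\eta_SS_0/\eta_B)\in[-\infty,\infty]$ onto $[\xi(a),\xi(b)]$, and set
\begin{equation}\label{eq:init}
x:=\eta_B+\eta_S\gamma(q_0)S_0,\qquad
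\varphi^0_0:=(1-q_0)x,\qquad \varphi_0:=\frac{q_0x}{\gamma(q_0)S_0}.
\end{equation}

An SDE with Lipschitz coefficients on a compact interval, reflected at the endpoints, has a strong solution \cite{skorokhod}. Thus there is a continuous adapted $[a,b]$-valued process $q$, started at $q_0$, with
\begin{equation}\label{eq:q}
dq=\delta q\,dt+\sigma h(q)\,dW+dR .
\end{equation}
Here $R$ is continuous and of finite variation, increases only on $\{q=a\}$, and decreases only on $\{q=b\}$. We \emph{define} positive holdings of finite variation by \eqref{eq:init} and
\begin{equation}\label{eq:phi}
d\log\varphi=\frac{dR}{q},\qquad d\log\varphi^0=-\frac{\delta\,dt+dR}{1-q}.
\end{equation}
Formulas of this kind are the outcome of the computations in \cite[Lemma 4.5]{KMK} and \cite[Lemma 4.5]{GMS}. Finally, put
\begin{equation}\label{eq:defs}
\tilde V:=\frac{\varphi^0}{1-q},\qquad \tilde S:=\frac{q\tilde V}{\varphi},\qquad
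\kappa:=\delta\tilde V,\qquad Z_t:=\frac{xe^{-\delta t}}{\tilde V_t}.
\end{equation}
Then $\tilde V=\varphi^0+\varphi\tilde S$ and $Z_0=1$, and $q$ is the fraction of $\tilde V$ held in stock. The next lemma uses neither \eqref{eq:ode} nor \eqref{eq:bc}.

\begin{lemma}\label{le:product}
We have $d\varphi^0=-\tilde S\,d\varphi-\kappa\,dt$ on $(0,\infty)$. The processes $Z$ and $Z\tilde S$ are martingales, with
\begin{equation}\label{eq:Z}
\frac{dZ}{Z}=-\frac{\sigma h(q)}{1-q}\,dW,\qquad
\frac{d(Z\tilde S)}{Z\tilde S}=\frac{\sigma h(q)}{q}\,dW .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $\tilde S\,d\varphi=\tilde V\,dR$ and $d\varphi^0=-\tilde V(\delta\,dt+dR)$, which is the first claim. In $Z=xe^{-\delta t}(1-q)/\varphi^0$ and $Z\tilde S=xe^{-\delta t}q/\varphi$, all factors but one have finite variation. Hence
\[
\frac{dZ}Z=-\delta\,dt+\frac{\delta\,dt+dR-dq}{1-q},\qquad
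\frac{d(Z\tilde S)}{Z\tilde S}=-\delta\,dt+\frac{dq-dR}{q}.
\]
Inserting \eqref{eq:q} gives \eqref{eq:Z}. The integrands there are bounded, so both processes are martingales.
\end{proof}

In particular, the quotient $\tilde S=(Z\tilde S)/Z$ is an It\^o process:
\begin{equation}\label{eq:Stilde}
d\tilde S/\tilde S=\tilde\mu\,dt+\tilde\sigma\,dW,\qquad
\tilde\sigma:=\frac{\sigma h(q)}{q(1-q)},\qquad \tilde\mu:=q\tilde\sigma^2 .
\end{equation}
The free boundary problem now ties it to the quoted price.

\begin{proposition}\label{prop:spread}
We have
\begin{equation}\label{eq:key}
\log(\varphi S/\varphi^0)=\xi(q)\qquad\text{and}\qquad \tilde S=\gamma(q)S .
\end{equation}
The pair $(\tilde S,Z)$ is a consistent price system, and $((\varphi^0,\varphi),\kappa)$ is admissible.
\end{proposition}

\begin{proof}
The first identity holds at time $0$ by \eqref{eq:init}. On the support of $dR$ we have $\rho(q)=0$, that is, $1/h=1/q+1/(1-q)$. So It\^o's formula, \eqref{eq:ode}, and \eqref{eq:phi} give
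\begin{align*}
d\xi(q)&=\Big(\frac{\delta q}{h}-\frac{\sigma^2}2h'\Big)dt+\sigma\,dW+\frac{dR}h\\
&=\Big(\mu-\frac{\sigma^2}2\Big)dt+\sigma\,dW+\frac{dR}q+\frac{\delta\,dt+dR}{1-q}
=d\log(\varphi S/\varphi^0).
\end{align*}
The second identity follows, since $\tilde S/S=\frac q{1-q}e^{-\xi(q)}$ by \eqref{eq:defs}. Thus $\tilde S$ lies in the spread, and $(\tilde S,Z)$ is consistent by Lemma \ref{le:product}.

All trades are settled at the price $\tilde S$, by \eqref{eq:init} at time $0$ and by Lemma \ref{le:product} afterwards. By the choice of $q_0$, the initial trade can raise the ratio $\varphi S/\varphi^0$ only if $q_0=a$, and lower it only if $q_0=b$. Together with \eqref{eq:phi}, this shows that shares are bought only when $q=a$, where $\tilde S=S$, and sold only when $q=b$, where $\tilde S=(1-\lambda)S$. As both holdings are positive, \eqref{eq:adm} follows.
\end{proof}

Optimality comes from the usual budget inequality (compare \cite{CK}), whose proof we include.

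\begin{lemma}\label{le:budget}
Every consistent price system $(\bar S,\bar Z)$ satisfies $u\le u(\bar S)\le J(\bar\kappa)$.
\end{lemma}

\begin{proof}
Take an admissible policy $((\psi^0,\psi),\chi)$ and define $X$ as in \eqref{eq:X}. Integration by parts and \eqref{eq:adm} give
\[
X=\psi^0+\psi\bar S+\int(S-\bar S)\,d\psi^\uparrow+\int(\bar S-(1-\lambda)S)\,d\psi^\downarrow\ge0 .
\]
So $\chi$ is financeable for $\bar S$, and $u\le u(\bar S)$.

Now let $\chi$ be any rate financeable for $\bar S$. The process $N:=\bar Z\bar S-\int\bar S\,d\bar Z$ is a continuous local martingale, and
\[
d(\bar ZX)+\bar Z\chi\,dt=X\,d\bar Z+\psi\,dN .
\]
Hence $\bar ZX+\int\bar Z\chi\,dt$ is a nonnegative local martingale, and $E\int_0^\infty\bar Z\chi\,dt\le\bar x$. From $\log\chi\le\log\bar\kappa+\chi/\bar\kappa-1$ we get
\[
J(\chi)\le J(\bar\kappa)+\frac1{\delta\bar x}E\int_0^\infty\bar Z\chi\,dt-\frac1\delta\le J(\bar\kappa).\qedhere
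\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\lambda>0$ be sufficiently small. The policy $((\varphi^0,\varphi),\kappa)$ is optimal both under transaction costs and in the frictionless market $\tilde S$, and $\tilde S$ is a shadow price. For $t\geq0$ the fraction $\pi:=\varphi S/(\varphi^0+\varphi S)$ stays between
\begin{equation}\label{eq:nt}
\underline\theta=a\qquad\text{and}\qquad\overline\theta=\frac b{1-\lambda(1-b)} .
\end{equation}
Shares are bought only when $\pi=\underline\theta$ and sold only when $\pi=\overline\theta$.
\end{theorem}

\begin{proof}
By \eqref{eq:defs}, the rate that \eqref{eq:kappabar} associates with $(\tilde S,Z)$ is $\kappa$ itself. Proposition \ref{prop:spread} and Lemma \ref{le:budget} therefore yield
\begin{equation}\label{eq:chain}
J(\kappa)\le u\le u(\tilde S)\le J(\kappa).
\end{equation}
By \eqref{eq:key}, $\pi/(1-\pi)=e^{\xi(q)}$. So $\pi$ is an increasing function of $q$, with the values \eqref{eq:nt} at $a$ and $b$.
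\end{proof}

\begin{corollary}\label{cor:nt}
For small $\lambda$, the boundaries $\underline\theta,\overline\theta$ are convergent power series in $\lambda^{1/3}$ with recursively computable coefficients. With
\[
\nu:=\big(\tfrac34p^2\lambda\big)^{1/3},\qquad B:=\frac{\beta}{1-\theta},\qquad
C:=\frac{9(1-2p)+3B(3-5\theta)-B^2}{60},
\]
they begin
\begin{align*}
\underline\theta&=\theta-\nu-\frac{B}{3p}\nu^2+C\lambda+O(\lambda^{4/3}),\\
\overline\theta&=\theta+\nu-\frac{B}{3p}\nu^2+(p-C)\lambda+O(\lambda^{4/3}).
\end{align*}
In particular, $\overline\theta-\underline\theta=2\nu+(p-2C)\lambda+O(\lambda^{4/3})$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma \ref{le:fb} and \eqref{eq:nt}. The displayed terms can be found by hand. Put $r=B/p$, $s=(3\theta-1)/p$, and $m=(1-2\theta)/p$. By \eqref{eq:k},
\[
\partial_zK=-2z-\eps r(1+\eps sz)K+O(\eps^3),\qquad K(0,\eps)=1 .
\]
Hence, up to errors $O(\eps^3)$,
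\begin{align*}
K&=1-z^2-\eps r\Big(z-\frac{z^3}3\Big)
+\eps^2\Big[r^2\Big(\frac{z^2}2-\frac{z^4}{12}\Big)-rs\Big(\frac{z^2}2-\frac{z^4}4\Big)\Big],\\
\tau&=1-\frac r3\eps+\tau_2\eps^2,\qquad \tau_2:=\frac{11r^2}{72}-\frac{rs}8 .
\end{align*}
To the same order, $p^2$ times the $z$-integrand in \eqref{eq:area} is
\[
K\big(1-2m\eps z+(3m^2+2/p)\eps^2z^2\big)+\eps^2K^2/p .
\]
We integrate this over $[-1,1]$ and add $r^2\eps^2/9$ for each displaced endpoint. This gives $F=1+F_2\eps^2+O(\eps^4)$, where
\[
F_2=\frac{47r^2}{120}-\frac{7rs}{40}+\frac{4mr}5+\frac{3m^2}5+\frac6{5p}.
\]
So $\eps=\Delta-F_2\Delta^3/3+O(\Delta^5)$, and $b$ and $a$ are given by the two signs in
\[
\theta\pm\Delta-\frac r3\Delta^2\pm\Big(\tau_2-\frac{F_2}3\Big)\Delta^3+O(\Delta^4).
\]
Here
\[
\tau_2-\frac{F_2}3=\frac{r^2}{45}-\frac{r(s+4m)}{15}-\frac{m^2+2/p}5=-\frac{4C}{3p^2}.
\]
It remains to insert $\Delta=\nu+O(\lambda^{4/3})$ and $\overline\theta=b+p\lambda+O(\lambda^{4/3})$.
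\end{proof}

These coefficients agree with those of \cite[Corollary 4.7]{GMS}.

\begin{remark}\label{rem:dict}
A change of variable gives the parametrization of \cite{GMS}. Set
\[
c:=\frac{1-a}a>\frac{1-\theta}\theta,\qquad y:=ce^{\xi(q)}\in[1,\bar s],\qquad
\bar s:=ce^{\xi(b)},\qquad g(y):=\frac{cq}{1-q}.
\]
Since $y\frac d{dy}=h\frac d{dq}$, we have $yg'=ch/(1-q)^2$ and $y^2g''=yg'\,(h'-1+2h/(1-q))$. So \eqref{eq:ode} becomes
\[
g''=\frac{2g'^2}{c+g}-\frac{2\theta g'}y+\beta\Big(1+\frac gc\Big)\Big(\frac g{y^2}-\frac{g'}y\Big).
\]
The identities $g/y=\gamma$ and $yg'/g=h/(q(1-q))$ give $g(1)=g'(1)=1$ and $g(\bar s)/\bar s=g'(\bar s)=1-\lambda$. By Proposition \ref{prop:spread}, $\tilde S=Sg(Y)/Y$, where $Y:=ce^{\xi(q)}=c\varphi S/\varphi^0$ is the diffusion reflected at $1$ and $\bar s$ with generator
\[
\mathcal L:=\frac{\sigma^2}2y^2\frac{d^2}{dy^2}+\Big(\mu+\delta\Big(1+\frac{g(y)}c\Big)\Big)y\frac d{dy}.
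\]
\end{remark}

\section{Closed form and asymptotic expansion of the value function}

The value can be expressed through $h$, so no second equation has to be solved. Define
\[
\omega(q):=\frac{h(q)+(2\theta-1)q}{\beta}.
\]
Then \eqref{eq:ode} says that $\omega'=q\rho$. This is the unknown function used in \cite{CSZ}, where \eqref{eq:value} below can also be found.

\begin{theorem}\label{thm:value}
For sufficiently small $\lambda>0$,
\begin{equation}\label{eq:value}
u=\frac1\delta\log(\eta_B+\eta_S\tilde S_0)+\frac{\log\delta-1+\omega(q_0)}\delta .
\end{equation}
In the variable $y$ of Remark \ref{rem:dict}, the function $w:=(\log\delta-1+\omega)/\delta$ is the unique $C^2$ solution on $[1,\bar s]$ of
\begin{equation}\label{eq:neumann}
\mathcal Lw-\delta w+\frac{\tilde\mu^2}{2\delta\tilde\sigma^2}+\log\delta-1=0,\qquad w'(1)=w'(\bar s)=0 .
\end{equation}
\end{theorem}

\begin{proof}
The function $f:=\omega-\log(1-q)$ has derivative $q/h=q\xi'$. By It\^o's formula, $df(q)=q\,d\xi(q)+\frac12\sigma^2h\,dt$. Consider
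\[
H:=\log\kappa+\omega(q)-1=\log\varphi^0+f(q)+\log\delta-1 .
\]
Using \eqref{eq:key} and then \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:H}
\begin{aligned}
dH&=(1-q)\,d\log\varphi^0+q\,d\log\varphi+q\,d\log S+\tfrac12\sigma^2h\,dt\\
&=\delta(\omega(q)-1)\,dt+\sigma q\,dW .
\end{aligned}
\end{equation}
Since $\omega(q)-1=H-\log\kappa$, it follows that
\[
H_0=e^{-\delta T}E(H_T)+\delta E\int_0^Te^{-\delta t}\log\kappa_t\,dt .
\]
The coefficients in \eqref{eq:H} are bounded, so $E|H_t|$ and $E|\log\kappa_t|$ grow at most linearly. Letting $T\to\infty$ gives $H_0=\delta J(\kappa)=\delta u$, which is \eqref{eq:value}.

The boundary conditions in \eqref{eq:neumann} hold because $\omega'=q\rho$ vanishes at $a$ and $b$. Next, $H=\log\tilde V+\delta w(Y)$, and $\log\tilde V$ has drift $\tilde\mu^2/(2\tilde\sigma^2)-\delta$ by \eqref{eq:defs}--\eqref{eq:Stilde}. Comparing the drifts with \eqref{eq:H}, and using their continuity at $t=0$, gives the equation at $Y_0$. As the endowment varies, $Y_0$ takes every value in $[1,\bar s]$. Finally, if $\hat w$ is the difference of two solutions, then $e^{-\delta t}\hat w(Y_t)$ is a bounded martingale tending to zero, so $\hat w(Y_0)=0$.
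\end{proof}

\begin{corollary}
Let $\lambda>0$ be sufficiently small. Suppose that the initial fraction $\pi_{0-}=\eta_SS_0/(\eta_B+\eta_SS_0)$ lies in $[\underline\theta,\overline\theta]$, as it does when $\pi_{0-}=\theta$. Then $u-\delta^{-1}\log(\eta_B+\eta_SS_0)$ is a convergent power series in $(\lambda^{1/3},\pi_{0-}-\theta)$ with recursively computable coefficients. Uniformly in such endowments,
\begin{align*}
u={}&\frac1\delta\log\big(\delta(\eta_B+\eta_SS_0)\big)+\frac1{\delta^2}\Big(\frac{\mu^2}{2\sigma^2}-\delta\Big)\\
&-\frac{\sigma^2}{2\delta^2}\Big(\frac34\theta^2(1-\theta)^2\Big)^{2/3}\lambda^{2/3}
-\frac{\theta}{2\delta}\lambda+O(\lambda^{4/3}).
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:value},
\[
\delta u=\log\big(\delta(\eta_B+\eta_SS_0)\big)-1+\omega(q_0)+\log\big(1+\pi_{0-}(\gamma(q_0)-1)\big).
\]
The functions $\omega,\gamma,\xi$ are analytic in $(q,\lambda^{1/3})$ near $(\theta,0)$ by Lemma \ref{le:fb}. The point $q_0$ solves $\xi(q_0)=\log(\pi_{0-}/(1-\pi_{0-}))$, and $\xi'=1/h\ne0$. So the implicit function theorem gives the first claim.

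Since $\log\gamma=O(\eps^3)$ on $[a,b]$ and $\pi_{0-}-\theta=O(\eps)$, the last two terms above add up to $(\omega+\theta\log\gamma)(q_0)+O(\eps^4)$. The function $\omega+\theta\log\gamma$ has derivative $(q-\theta)\rho=O(\eps^3)$ on $[a,b]$, so replacing $q_0$ by $\theta$ costs only $O(\eps^4)$. Finally,
\[
\omega(\theta)=\frac{\theta^2-\eps^2}\beta,\qquad
\log\gamma(\theta)=-\frac{\eps^3}{p^2}\int_{-1}^0(1-z^2)\,dz+O(\eps^4)=-\frac\lambda2+O(\lambda^{4/3}),
\]
and $\eps^2=\nu^2+O(\lambda^{4/3})$.
\end{proof}

\section{The dual optimizer}

The dual problem is settled by the inequalities already proved.

\begin{theorem}
For sufficiently small $\lambda>0$ we have $u=v$. The infimum in Definition \ref{def:dual} is attained by $(\tilde S,Z)$, and $Z$ is the stochastic exponential of $-\int_0^\cdot(\tilde\mu/\tilde\sigma)\,dW$.
\end{theorem}

\begin{proof}
Lemma \ref{le:budget} gives $u\le v$. The consistent price system $(\tilde S,Z)$ has dual objective $J(\kappa)$, which equals $u$ by \eqref{eq:chain}. The formula for $Z$ follows from \eqref{eq:Z} and \eqref{eq:Stilde}.
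\end{proof}

\begin{thebibliography}{99}

\bibitem{choi}
J.~H. Choi, Asymptotic analysis for Merton's problem with transaction costs in power utility case, \emph{Stochastics} 86 (2014); arXiv:1309.3721.

\bibitem{CSZ}
J.~H. Choi, M. S\^{\i}rbu, and G. \v{Z}itkovi\'c, Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs, \emph{SIAM J. Control Optim.} 51 (2013); arXiv:1204.0305.

\bibitem{CK}
J. Cvitani\'c and I. Karatzas, Hedging and portfolio optimization under transaction costs: a martingale approach, \emph{Math. Finance} 6 (1996), 133--165.

\bibitem{DN}
M.~H.~A. Davis and A.~R. Norman, Portfolio selection with transaction costs, \emph{Math. Oper. Res.} 15 (1990), 676--713.

\bibitem{GMS}
S. Gerhold, J. Muhle-Karbe, and W. Schachermayer, Asymptotics and duality for the Davis and Norman problem, \emph{Stochastics} 84 (2012); arXiv:1010.0627.

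\bibitem{HHT}
M. Herdegen, D. Hobson, and A.~S.~L. Tse, Portfolio optimization under transaction costs with recursive preferences, arXiv:2402.08387 (2024).

\bibitem{HTZ}
D. Hobson, A.~S.~L. Tse, and Y. Zhu, Optimal consumption and investment under transaction costs, \emph{Math. Finance} 29 (2019); arXiv:1612.00720.

\bibitem{IY}
Y. Ilyashenko and S. Yakovenko, \emph{Lectures on Analytic Differential Equations}, Graduate Studies in Mathematics 86, American Mathematical Society, Providence, RI, 2008.

\bibitem{JS}
K. Jane\v{c}ek and S.~E. Shreve, Asymptotic analysis for optimal investment and consumption with transaction costs, \emph{Finance Stoch.} 8 (2004), 181--206.

\bibitem{JK}
E. Jouini and H. Kallal, Martingales and arbitrage in securities markets with transaction costs, \emph{J. Econom. Theory} 66 (1995), 178--197.

\bibitem{KMK}
J. Kallsen and J. Muhle-Karbe, On using shadow prices in portfolio optimization with transaction costs, \emph{Ann. Appl. Probab.} 20 (2010), 1341--1358.

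\bibitem{MC}
M.~J.~P. Magill and G.~M. Constantinides, Portfolio selection with transactions costs, \emph{J. Econom. Theory} 13 (1976), 245--263.

\bibitem{merton}
R.~C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971), 373--413.

\bibitem{SS}
S.~E. Shreve and H.~M. Soner, Optimal investment and consumption with transaction costs, \emph{Ann. Appl. Probab.} 4 (1994), 609--692.

\bibitem{skorokhod}
A.~V. Skorokhod, Stochastic equations for diffusion processes in a bounded region, \emph{Theory Probab. Appl.} 6 (1961), 264--274.

\bibitem{ST}
H.~M. Soner and N. Touzi, Homogenization and asymptotics for small transaction costs, \emph{SIAM J. Control Optim.} 51 (2013); arXiv:1202.6131.

\bibitem{WW}
A.~E. Whalley and P. Wilmott, An asymptotic analysis of an optimal hedging model for option pricing with transaction costs, \emph{Math. Finance} 7 (1997), 307--324.

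\end{thebibliography}

\end{document}
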